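# Repeated resilient consensus under differential privacy: order-optimal long-run accuracy on directed networks with a fixed faulty set

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents solves a sequence of scalar consensus problems. A fixed, unknown set of at most $f$ agents is Byzantine, and an eavesdropper reads every message. The inputs are arbitrary, and each of them must be protected as well as Laplace noise of scale $b$ would protect it. In a single instance, the faulty agents can force a mean-square distance of order at least $b^2f^2/n^2$ between the decision and the range of the non-faulty inputs. We show that this price need not be paid again in every instance. On every known digraph that admits deterministic Byzantine agreement, the optimal long-run mean-square distance is of order $b^2/\sigma$. Here $\sigma$ is the least number of agents that can still reach the whole network when $2f$ agents are silenced. On such undirected networks with $f$ proportional to $n$, the optimal total over $T$ instances is of order $b^2(1+T/n)$, whereas restarting any algorithm in each instance costs order $b^2T$ or more. Our algorithm takes time exponential in $f$. For undirected networks and inputs in a known bounded interval we also give a polynomial-time algorithm. At a fixed privacy level and precision, and with high probability, its number of inaccurate decisions is bounded independently of $n$ and $T$, for horizons up to exponential in $n$.

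## 1 Introduction

Sensor networks, power grids and vehicle platoons do not run consensus once. The same agents agree again and again on new measurements, which may be confidential, and some of the agents may be compromised. Privacy and resilience then work against each other: the noise that hides an honest input also hides a dishonest message. This paper asks whether that conflict is permanent, or whether a network can outgrow it by remembering its past. We first recall the relevant literature.

**Differential Privacy.** Differential privacy (Dwork et al., 2006) was brought to consensus by Huang et al. (2012). Nozari et al. (2017) showed that, within their class of averaging algorithms, it is best to perturb each input once with Laplace noise. With scale $b$ and no faults, this gives variance $2b^2/n$. Cheu et al. (2021) proved that non-interactive $\varepsilon$-private protocols amplify the influence of corrupted users: $f$ of them can move an average of $n$ bits by order $f/(\varepsilon n)$, rather than $f/n$. Related trade-offs are known in distributed learning (Allouah et al., 2023; Ye et al., 2023).

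**Resilient Consensus.** Mean-Subsequence-Reduced (MSR) algorithms tolerate $f$ faults on $(2f+1)$-robust digraphs (Vaidya et al., 2012; LeBlanc et al., 2013). The digraphs on which deterministic Byzantine agreement is possible were characterized by Tseng and Vaidya (2015). Fiore and Russo (2019) combined the two requirements in their DP-MSR algorithm, for which they gave a variance bound that grows linearly with $n$. A vector version is studied by Liu et al. (2024). These works treat a single instance, and Fiore and Russo left the detection and isolation of faulty agents as an open direction.

**Learning who is faulty.** Observer-based detectors (Sundaram and Hadjicostis, 2011; Pasqualetti et al., 2012) rely on exact linear relations among the messages. Statistical methods need a model of honest behavior. In the blacklisting schemes of King and Saia (2016) and Huang et al. (2023), honest agents flip fair coins. In Chhor and Sentenac (2023), they privatize samples from one common distribution.

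The closest work to ours is the online robust mean estimation of Kane et al. (2024). There, a central estimator hears repeatedly from the same sources, a small fraction of which is corrupted, and the honest sources sample a common distribution. The total error is within a factor $\log T$ of the offline one. For product distributions that factor is removed, using a number of sources exponential in $T$.

Consensus offers neither a center nor a common distribution. Honest agents may disagree with each other in any pattern and for any length of time, so being an outlier is no evidence of a fault. Moreover, the agents never find out whether a past decision was accurate.

### 1.1 Contributions of the paper

We assume a synchronous network whose graph is known and admits deterministic Byzantine agreement. The faulty set is fixed, and each input has its own privacy budget. The error of a decision is its distance from the range of the non-faulty inputs.

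1. We introduce the Differentially Private Weighted Fault Hypotheses (DP-WFH) algorithm. Its expected total squared error is $O(b^2T/\sigma)$ plus a term independent of $T$ (Theorem 2).
2. We prove that the order $b^2T/\sigma$ is necessary on every such digraph, for all algorithms with the same privacy guarantee. On undirected networks, the term independent of $T$ is also optimal up to a factor $\ln^2(n/f)$ (Theorem 3 and Corollary 1). When $f$ is proportional to $n$, everything that the faulty agents add to the fault-free order $b^2T/n$ is thus comparable to the damage they can do in a single instance.
3. For $\varepsilon$-privacy at adjacency $\delta$, with $\varepsilon\le1$, we bound the expected number of decisions with error at least $\delta/2$. On undirected networks it is $O(\varepsilon^{-2}+Te^{-c\varepsilon^2n})$ for every $f<n/3$ that the graph tolerates. If the inputs also lie in a known interval, a polynomial-time algorithm matches the first term up to logarithmic factors, with high probability, provided that $n$ exceeds $\varepsilon^{-4}\ln T$ by a constant and logarithmic factors (Theorem 4).

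The main new tool is Lemma 2. It finds a decision that is nearly acceptable to all but a small weight of the possible fault sets, whatever the inputs are. We combine it with the multiplicative weights of Littlestone and Warmuth (1994), in the fixed-share form of Herbster and Warmuth (1998).

## 2 Mathematical Preliminaries

The letters $C$ and $c$ denote positive universal constants, whose values may change from line to line. We write $x_+=\max\{x,0\}$, and $\mathbf 1_{\mathcal A}$ for the indicator vector of a set $\mathcal A$. Throughout, $n\ge2$ and $f\ge1$.

### 2.1 Probability theory

A variable $\eta\sim\mathrm{Lap}(b)$ has density $e^{-|x|/b}/(2b)$ and variance $2b^2$. Let the $\eta_i\sim\mathrm{Lap}(b)$ be independent, and let $b^2\sum_i a_i^2\le s^2$ and $b\max_i|a_i|\le m$. Then

$$\mathbb P\Big\{\sum_i a_i\eta_i\ge x\Big\}\le\exp\Big(-\frac{x^2}{4s^2+2mx}\Big),\qquad x\ge0.\tag{1}$$

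Indeed, $\mathbb E e^{\lambda\eta}=(1-\lambda^2b^2)^{-1}$, so the log-moment generating function of the sum is at most $\lambda^2s^2/(1-\lambda m)$ for $0\le\lambda<1/m$. Chernoff's bound with $\lambda=x/(2s^2+mx)$ gives (1).

Let $\mathrm{KL}$ denote relative entropy. We use the following two facts, in which $E$ is any event:

$$e^{-\varepsilon}\le \frac{dP}{dQ}\le e^{\varepsilon}\ \Longrightarrow\ \mathrm{KL}(P\|Q)\le\varepsilon^2,\qquad\qquad P(E)+Q(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|Q)}.\tag{2}$$

The first holds because $\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\le\varepsilon\int|dP-dQ|\le2\varepsilon\tanh(\varepsilon/2)$. The second is due to Bretagnolle and Huber (1979). We also use the Hoeffding and Azuma inequalities.

### 2.2 Directed graphs and source sets

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a digraph with $n$ nodes. For $v\notin X$, let $\mathrm{reach}_v(X)$ be the set of nodes that have a path to $v$ in $\mathcal G-X$. The following is the 3-reach condition of Sakavalas et al. (2020).

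**Definition 1.** The digraph $\mathcal G$ is *$f$-admissible* if
$$\mathrm{reach}_u(F\cup F_u)\cap\mathrm{reach}_v(F\cup F_v)\neq\emptyset$$
whenever $|F|,|F_u|,|F_v|\le f$, $u\notin F\cup F_u$ and $v\notin F\cup F_v$.

Every $(2f+1)$-robust digraph is $f$-admissible. Indeed, two disjoint reach sets would each have at most $2f$ outside in-neighbors, which robustness forbids.

The *source set* $S(X)$ consists of the nodes outside $X$ that can reach every node of $\mathcal V$ after all edges leaving nodes of $X$ are deleted. Clearly $S(X')\subseteq S(X)$ when $X\subseteq X'$. Also, every in-neighbor of $S(X)$ lies in $S(X)\cup X$.

Let $\mathcal H$ be the family of subsets of $\mathcal V$ with at most $f$ elements, and define

$$\sigma=\min_{|X|\le2f}|S(X)|,\qquad \nu=\max_{h,h'\in\mathcal H}\Big(1-\frac{|S(h\cup h')|}{|S(h)|}\Big),\qquad\Lambda=\ln(5|\mathcal H|).$$

**Lemma 1.** *If $\mathcal G$ is $f$-admissible, then $n>3f$, $\sigma\ge1$ and $1/(\sigma+1)\le\nu<1$. If $\mathcal G$ is also undirected, then $\sigma=n-2f$ and $\nu=f/(n-f)$.*

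*Proof.* If $n\le3f$, partition $\mathcal V$ into sets $F$, $F_u\ni v$ and $F_v\ni u$ of size at most $f$. The two reach sets then lie in $F_v$ and $F_u$ respectively, a contradiction.

Let $|X|\le2f$. Taking $F_u=F_v$ shows that any two nodes of $\mathcal G-X$ have a common ancestor, so some node reaches all of $\mathcal G-X$. It remains to check that each $v\in X$ has an in-neighbor outside $X$. If not, write $X\setminus\{v\}=F\cup F_v$, set $F_u=\{v\}$ and pick $u\notin X$. The reach set of $v$ is $\{v\}$ and that of $u$ omits $v$, a contradiction. Hence $\sigma\ge1$ and $\nu<1$.

For $v\in S(h)$ we have $S(h\cup\{v\})\subseteq S(h)\setminus\{v\}$, so $|S(h)|\ge\sigma+1$. Choosing $h,h'$ with $|S(h\cup h')|=\sigma$ gives $\nu\ge1/(\sigma+1)$.

In the undirected case $\mathcal G-X$ is connected, so $S(X)=\mathcal V\setminus X$. ∎

Since $n>3f$, we also have $\Lambda\le Cf\ln(n/f)$.

### 2.3 Byzantine agreement

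**Theorem 1** (Tseng and Vaidya, 2015; see Sakavalas et al., 2020, Theorem 3). *The digraph $\mathcal G$ is $f$-admissible if and only if there is a terminating deterministic synchronous algorithm with the following property. Despite $f$ Byzantine agents, all non-faulty agents output the same bit, and this bit is the input of a non-faulty agent.*

As usual in this literature, messages and arithmetic are real-valued. Running the algorithm in parallel on the binary digits of a real number, and reading an invalid code as $0$, gives agreement on a real number. If all non-faulty agents propose the same number, that number is the output.

## 3 Problem Formulation

The agents know $\mathcal G$ and $f$, and solve instances $t=1,2,\dots$ in turn. Agent $i$ receives its input $\theta_{i,t}\in\mathbb R$ at the start of instance $t$, which lasts finitely many synchronous rounds.

In each round, a non-faulty agent draws its messages from a kernel that depends on its inputs so far and on the messages it has sent and received. Different agents draw independently. This covers private random seeds, by conditioning, and excludes pre-shared secret keys. The last message of an agent in each instance announces its decision.

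### 3.1 Adversary model and resilient consensus

A set $\mathcal F\in\mathcal H$ of Byzantine agents is fixed in advance, and we write $\mathcal R=\mathcal V\setminus\mathcal F$. Faulty agents may collude and may send different values to different neighbors. They may know everything except random draws that have not yet been made. The inputs of each instance may be chosen adversarially, as a function of the past.

Let $I_t=[\min_{i\in\mathcal R}\theta_{i,t},\ \max_{i\in\mathcal R}\theta_{i,t}]$. Let $d_t$ be the largest distance from $I_t$ of a non-faulty decision in instance $t$. The classical validity condition is $d_t=0$.

**Definition 2.** The *cumulative error* and the *number of inaccurate decisions* of an algorithm are

$$D_T=\sup\ \mathbb E\sum_{t=1}^Td_t^2,\qquad N_T=\sup\ \mathbb E\,\big|\{t\le T:\ d_t\ge\delta/2\}\big|.$$

The suprema range over $\mathcal F$, the inputs and the strategies of the faulty agents. The number $\delta>0$ is the adjacency bound introduced next.

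### 3.2 Differential privacy

The eavesdropper observes all messages, including the decisions. A faulty agent that is handed a secret input can simply publish it, so privacy must be defined relative to what the adversary already knows. Call a strategy *blind* if the law of its messages, given all messages sent so far, does not depend on the inputs. Any side information may be built into a blind strategy.

**Definition 3.** Two input arrays are *$\delta$-adjacent* if they differ in one entry $\theta_{i,t}$, with $i\in\mathcal R$, and by at most $\delta$.

An algorithm is *$\varepsilon$-private at adjacency $\delta$* if the following holds for every $\mathcal F$ and every blind strategy: passing to a $\delta$-adjacent array changes the probability of any set of observations by a factor of at most $e^\varepsilon$.

It is *$b$-private* if it is $(\delta/b)$-private at adjacency $\delta$ for every $\delta>0$.

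The second notion is the guarantee of the Laplace mechanism. It is also the form of the fault-free guarantee proved for DP-MSR.

### 3.3 Problem statement

We seek the smallest $D_T$ among $b$-private algorithms, and the smallest $N_T$ among algorithms that are $\varepsilon$-private at adjacency $\delta$. The inputs of different instances are unrelated, so errors cannot be reduced by averaging over time.

**Remark 1.** Fiore and Russo (2019, Proposition 1) state that DP-MSR is valid in expectation. Their argument treats the set of retained neighbors as independent of the noise, which it is not. Take a complete graph with $n\ge5$, $f=1$ and zero inputs, and let the faulty agent send a very large constant. Each agent then discards that constant and the smallest honest message, so its next state has positive mean. The quantity $d_t$ accounts for such bias as well as for variance.

## 4 The DP-WFH algorithm

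We regard each $h\in\mathcal H$ as the hypothesis "$\mathcal F=h$". The average of the noisy inputs over $S(h\cup h')$ can be computed without trusting any agent of $h\cup h'$. Both hypotheses must therefore accept it, and it can settle a dispute between them.

If $h$ accepted every such average, the adversary could select the noisiest one among exponentially many. We therefore weight the hypotheses before the noise is drawn, and let $h$ accept a value only when enough weight supports it. A light hypothesis may then be overruled. When this happens its weight increases, so it cannot be overruled often.

Set $s^2=b^2\nu/\sigma$ and $m=b/\sigma$. Lemma 1 gives $m^2\le2s^2$. Define

$$\gamma(x)=\frac{x_+^2}{8s^2+4mx_+},\qquad\psi(x)=e^{\gamma(x)}-1.$$

The design parameters are a penalty function $\pi:[0,\infty)\to[0,\infty)$ and a number $a>0$ such that

$$e^{\pi(r)}-1\le\frac a2\,\psi(r/2)\qquad\text{whenever }\gamma(r/2)\le\Lambda.\tag{3}$$

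Two choices are given in Theorem 2.

**Algorithm 1 (DP-WFH).** Start with $w_1(h)=1$ for all $h\in\mathcal H$. In instance $t$, put $W_t(h)=w_t(h)/\sum_{h'}w_t(h')$ and proceed as follows.

1. *Transmit phase.* Agent $i$ draws $\eta_{i,t}\sim\mathrm{Lap}(b)$ and sets $y_{i,t}=\theta_{i,t}+\eta_{i,t}$. For every $X$ with $|X|\le2f$ and $i\in S(X)$, this same value is relayed to every agent along a fixed path on which no sender belongs to $X$. Missing values are read as $0$.

2. *Agreement phase.* For each $X$, every agent averages the $|S(X)|$ values it has received. The agents then use Theorem 1 to agree on this average. Call the result $A_t(X)$.

3. *Decision phase.* For each $h$, compute $U_t(h)$ and $L_t(h)$ from
$$\sum_{h'}W_t(h')\,\psi\big(A_t(h\cup h')-U_t(h)\big)=1,\qquad\sum_{h'}W_t(h')\,\psi\big(L_t(h)-A_t(h\cup h')\big)=1.\tag{4}$$
Decide on the number $z_t$ that solves
$$\sum_hW_t(h)\,\psi\Big(\frac{z_t-U_t(h)}2\Big)=1.\tag{5}$$

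4. *Update phase.* Compute the residuals $r_t(h)=\max\{0,\ z_t-U_t(h),\ L_t(h)-z_t\}$ and set
$$w_{t+1}(h)=\frac{w_t(h)\,e^{\pi(r_t(h))}+2a}{1+2a}.\tag{6}$$

The function $\psi$ is continuous, vanishes on $(-\infty,0]$, and increases strictly to infinity on $[0,\infty)$. Hence (4) and (5) have unique solutions.

Informally, $U_t(h)$ is a level up to which $h$ can vouch that a decision is not too high, and $L_t(h)$ is a level down to which it can vouch that a decision is not too low. The algorithm does not use the horizon $T$.

## 5 Properties of the DP-WFH algorithm

Throughout this section, $\mathcal G$ is $f$-admissible.

The functions $\gamma$ and $\psi$ are convex and nondecreasing. Since $\gamma(0)=0$, we have $\gamma(x+y)\ge\gamma(x)+\gamma(y)$ for $x,y\ge0$. It follows that

$$\psi(x+y)\ge e^{\gamma(y)}\psi(x)\quad(x\in\mathbb R,\ y\ge0),\qquad\qquad\psi(x+y)\ge\psi(x)\psi(y)\quad(x,y\in\mathbb R).\tag{7}$$

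For $x\ge0$ and $g=\gamma(x)$, we have $x^2=8s^2g+4mxg\le8s^2g+x^2/2+8m^2g^2$. Therefore

$$x^2\le16\,\gamma(x)\big(s^2+m^2\gamma(x)\big).\tag{8}$$

### 5.1 Correctness

Equation (5) only considers the hypotheses that find $z_t$ too high. The next lemma shows that those finding it too low are controlled as well. It holds for arbitrary values $A_t(X)$.

**Lemma 2.** *In every instance, $\sum_hW_t(h)\,\psi(r_t(h)/2)\le2$.*

*Proof.* Drop the index $t$, and let $h$ and $h'$ be independent with law $W$. By (5), independence and (7),

$$\mathbb E\,\psi\Big(\frac{L(h')-z}2\Big)=\mathbb E\Big[\psi\Big(\frac{L(h')-z}2\Big)\psi\Big(\frac{z-U(h)}2\Big)\Big]\le\mathbb E\,\psi\Big(\frac{L(h')-U(h)}2\Big).$$

By convexity, the last expression is at most

$$\tfrac12\,\mathbb E\,\psi\big(L(h')-A(h\cup h')\big)+\tfrac12\,\mathbb E\,\psi\big(A(h\cup h')-U(h)\big).$$

This equals $1$ by (4), because $A(h\cup h')$ is symmetric in $h$ and $h'$. Finally,
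$$\psi(r(h)/2)\le\psi\big((z-U(h))/2\big)+\psi\big((L(h)-z)/2\big),$$
and each term on the right has mean at most $1$. ∎

**Proposition 1.** *Assume (3). In every execution:*

*(i) all non-faulty agents hold the same weights and reach the same decisions;*

*(ii) if $\mathcal F\subseteq X$, then $A_t(X)$ is the true average of $y_{i,t}$ over $S(X)$;*

*(iii) $\sum_{t=1}^T\pi(r_t(h))\le\Lambda+2aT$ for every $h\in\mathcal H$ and every $T$.*

*Proof.* Weights and decisions are deterministic functions of the agreed values, which gives (i). If $\mathcal F\subseteq X$, all senders on the paths used for $X$ are non-faulty. Every non-faulty agent then proposes the true average, which gives (ii).

For (iii), we show by induction that $w_t(h)\ge1$ for all $h$ and that $\sum_hw_t(h)\le2|\mathcal H|$. The first property is clearly preserved by (6).

Together, the two properties give $W_t(h)\ge1/(2|\mathcal H|)$. Lemma 2 then yields $\psi(r_t(h)/2)\le4|\mathcal H|$, so $\gamma(r_t(h)/2)\le\Lambda$ and (3) applies. Using Lemma 2 again,
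$$\sum_hW_t(h)\,e^{\pi(r_t(h))}\le1+a.$$
Consequently

$$\sum_hw_{t+1}(h)\le\frac{2|\mathcal H|(1+a)+2a|\mathcal H|}{1+2a}=2|\mathcal H|,$$

which completes the induction.

By (6), $\ln w_{t+1}(h)\ge\ln w_t(h)+\pi(r_t(h))-2a$. Summing over $t$ and using $\ln w_{T+1}(h)\le\Lambda$ proves (iii). ∎

### 5.2 Accuracy

We now relate the error to the residual of the true hypothesis. Let $\bar\eta_t$ be the average of $\eta_{i,t}$ over $S(\mathcal F)$.

**Lemma 3.** *There are random variables $\xi_t\ge0$ such that*

$$d_t\le|\bar\eta_t|+\xi_t+r_t(\mathcal F),\qquad\qquad\mathbb P\{\gamma(\xi_t)\ge g\}\le2e^{-g}\quad(g>0).$$

*Proof.* Condition on everything that precedes the noise of instance $t$. This fixes $W_t$ and the inputs. Drop the index $t$ and write $I=[\theta_-,\theta_+]$.

By Proposition 1(ii),
$$A(\mathcal F\cup h')=\bar\theta(h')+\bar\eta+e(h').$$
Here $\bar\theta(h')\in I$ is the average input over $S'=S(\mathcal F\cup h')$, and $e(h')$ is the average noise over $S'$ minus $\bar\eta$.

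Since $S'\subseteq S(\mathcal F)$, the coefficients of the linear form $e(h')$ are at most $1/\sigma$ in absolute value. Their squares sum to $1/|S'|-1/|S(\mathcal F)|\le\nu/\sigma$. By (1), $\mathbb P\{e(h')\ge x\}\le e^{-2\gamma(x)}$, and so

$$\mathbb E\,\psi(e(h'))=\int_0^\infty e^g\,\mathbb P\{\gamma(e(h'))>g\}\,dg\le1.$$

The weights are fixed, so $Y=\sum_{h'}W(h')\psi(e(h'))$ also has mean at most $1$.

Put $\xi^+=(U(\mathcal F)-\theta_+-\bar\eta)_+$. If $\xi^+>0$, then (4) and (7) give

$$1\le\sum_{h'}W(h')\,\psi\big(e(h')-\xi^+\big)\le e^{-\gamma(\xi^+)}\,Y.$$

Markov's inequality yields $\mathbb P\{\gamma(\xi^+)\ge g\}\le e^{-g}$. By symmetry, the same bound holds for $\xi^-=(\theta_-+\bar\eta-L(\mathcal F))_+$.

Since $L(\mathcal F)-r(\mathcal F)\le z\le U(\mathcal F)+r(\mathcal F)$, the lemma holds with $\xi=\max\{\xi^+,\xi^-\}$. ∎

No union bound over $\mathcal H$ appears in this proof. The number of hypotheses enters only through Proposition 1(iii), and it is paid there once.

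**Theorem 2.** *Let $\mathcal G$ be $f$-admissible. The following hold for every $T\ge1$.*

*(i) With $\pi(r)=\dfrac{r^2}{128(s^2+m^2\Lambda)}$ and $a=\dfrac{s^2+4m^2}{s^2+m^2\Lambda}$, DP-WFH satisfies*

$$\sqrt{D_T}\le b\sqrt{\frac{2T}\sigma}+Cb\sqrt{\frac{\nu T}{\sigma}+\frac{\nu\Lambda}\sigma+\frac{\Lambda^2}{\sigma^2}}.$$

*(ii) Let $\varepsilon=\delta/b\le1$ and $g_0=\gamma(\delta/12)$. Let $\pi(r)=g_0/2$ for $r\ge\delta/6$ and $\pi(r)=0$ otherwise, and let $a=2e^{-g_0/2}$. Then DP-WFH satisfies*

$$N_T\le C\,\frac{(\nu+\varepsilon)\Lambda}{\varepsilon^2\sigma}+CT\,e^{-c\varepsilon^2\sigma}.$$

*Proof of statement (i).* We first verify (3). Let $g=\gamma(r/2)\le\Lambda$. By (8), $r^2\le64g(s^2+m^2g)$, so $\pi(r)\le g/2$.

The inequalities $g\le2\sinh(g/2)$ and $g^2\le8\sinh(g/2)$ give $ge^{g/2}\le e^g-1$ and $g^2e^{g/2}\le4(e^g-1)$. Hence

$$e^{\pi(r)}-1\le\pi(r)e^{\pi(r)}\le\frac{g(s^2+m^2g)e^{g/2}}{2(s^2+m^2\Lambda)}\le\frac a2(e^g-1),$$

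which is (3). Proposition 1(iii) now gives

$$\sum_{t\le T}r_t(\mathcal F)^2\le128(s^2+m^2\Lambda)\Lambda+256(s^2+4m^2)T.$$

The tail bound of Lemma 3 gives $\mathbb E\gamma(\xi_t)\le2$ and $\mathbb E\gamma(\xi_t)^2\le4$. By (8), $\mathbb E\xi_t^2\le32s^2+64m^2$. Moreover, $\mathbb E\bar\eta_t^2\le2b^2/\sigma$.

Apply Minkowski's inequality to the three terms in Lemma 3, and use $m^2\le2s^2$ in the terms proportional to $T$. This proves (i).

*Proof of statement (ii).* Condition (3) is trivial for $r<\delta/6$. For $r\ge\delta/6$ it follows from
$$e^{g_0/2}-1\le e^{-g_0/2}(e^{g_0}-1)\le\frac a2\,\psi(r/2).$$
By definition,

$$g_0=\frac{\varepsilon^2\sigma}{1152\nu+48\varepsilon}\ge\frac{\varepsilon^2\sigma}{1200}.$$

The number of instances with $r_t(\mathcal F)\ge\delta/6$ is at most $2\Lambda/g_0+8Te^{-g_0/2}$. This follows from Proposition 1(iii) if $g_0\ge1$, and is trivial otherwise.

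In any other instance with $d_t\ge\delta/2$, we must have $\xi_t\ge\delta/6$ or $|\bar\eta_t|\ge\delta/6$. By Lemma 3 and (1), these events have probability at most $2e^{-g_0}$ and $2e^{-\varepsilon^2\sigma/156}$ respectively. Summing over $t$ proves (ii). ∎

**Remark 2.** The proof only uses that $I_t$ contains the averages $\bar\theta(h')$. On an undirected network, these lie within $\frac f{n-f}|I_t|$ of the average non-faulty input, where $|I_t|$ is the length of $I_t$. Theorem 2 therefore also holds with $d_t$ replaced by the distance from that neighborhood of the average. The persistent influence of the faulty agents on the average is thus of the order they obtain by lying about their inputs. The amplification found by Cheu et al. (2021) survives only in the terms independent of $T$.

**Remark 3.** On $(2f+1)$-robust digraphs there is a variant that needs no knowledge of the topology. Agent $i$ runs the decision and update phases alone, on the values $y_{j,t}$ sent by its in-neighbors $\mathcal N_i$. It uses hypotheses $h\subseteq\mathcal N_i$ and the sets $S(X)=\mathcal N_i\setminus X$. The proofs above bound its number of inaccurate outputs as in Theorem 2(ii), with $\sigma=|\mathcal N_i|-2f$.

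The agents then run the noiseless MSR iteration from these outputs, to any desired precision. That iteration never leaves the range of the non-faulty outputs, so $N_T$ is at most the sum of the individual bounds.

### 5.3 Differential privacy

**Proposition 2.** *DP-WFH is $b$-private.*

*Proof.* Under a blind strategy, the observation is generated from the array $(y_{i,t})$ by a kernel that does not depend on the inputs. Changing one input by at most $\delta$ changes the density of one independent entry of this array by a factor of at most $e^{\delta/b}$. ∎

### 5.4 Optimality

The next result applies to every algorithm in the model of Section 3. This includes interactive algorithms that revisit past inputs.

**Theorem 3.** *Let $\mathcal G$ be $f$-admissible, and consider an algorithm that is $\varepsilon$-private at adjacency $\delta$.*

*(i) It satisfies $N_T\ge\frac T8e^{-\varepsilon^2\sigma}$.*

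*(ii) If $\varepsilon\le\alpha:=f/(8n)$, it satisfies*
$$N_T\ge\frac15\min\Big\{T,\ \Big\lceil\frac{\alpha^2}{8\varepsilon^2\ln(4n)}\Big\rceil\Big\}.$$
*For this statement, privacy is needed only in executions without faults.*

The proof of (i) uses a covering system in the manner of Fischer et al. (1986), and an agent-by-agent decomposition of relative entropy familiar from local privacy (see Duchi and Rogers, 2019). The attack in (ii) extends the idea of Cheu et al. (2021) to interactive algorithms and many instances. In both parts, $B=(B_1,B_2,\dots)$ is a sequence of independent fair bits.

*Proof of statement (i).* Choose $X$ with $|X|\le2f$ such that $S=S(X)$ has $\sigma$ elements. Split $X$ into disjoint sets $F_0,F_1\in\mathcal H$.

Run the algorithm on a system made of $S$ and two copies of $\mathcal V\setminus S$, as follows.

- In copy $\beta\in\{0,1\}$ every input equals $\beta\delta$. Its agents hear their in-neighbors in $S$ and in their own copy.
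- The agents of $S$ have input $\delta B_t$ in instance $t$. They hear $F_0$ from copy 1 and $F_1$ from copy 0. They have no other outside in-neighbors.

For each $\beta$, the set $S$ together with copy $\beta$ is an execution on $\mathcal G$ with faulty set $F_\beta$. The faulty agents simulate the other copy from the messages sent by $S$, which is a blind strategy.

Let $z_t$ be the decision of a fixed agent of $S$. If $B_t=0$ and $z_t\ge\delta/2$, then instance $t$ is inaccurate in execution 0. If $B_t=1$ and $z_t<\delta/2$, then it is inaccurate in execution 1.

Fix all bits except $B_t$. Let $P$ and $P'$ be the laws of the observation in execution 0 for $B_t=0$ and $B_t=1$. Let $P^{i}$ be obtained from $P$ by changing only $\theta_{i,t}$ to $\delta$.

Given the past, the non-faulty messages of a round are independent, and only the kernel of agent $i$ depends on $\theta_{i,t}$. By the chain rule, $\mathrm{KL}(P\|P')$ is therefore the sum, over $i\in S$ and over rounds, of the $P$-expected divergences between the two kernels of agent $i$. For fixed $i$, the sum over rounds equals $\mathrm{KL}(P\|P^i)$. Privacy and (2) give

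$$\mathrm{KL}(P\|P')=\sum_{i\in S}\mathrm{KL}(P\|P^i)\le\sigma\varepsilon^2.$$

By (2) again, $P\{z_t\ge\delta/2\}+P'\{z_t<\delta/2\}\ge\frac12e^{-\sigma\varepsilon^2}$. The expected numbers of inaccurate decisions in the two executions thus add up to at least $\frac T4e^{-\sigma\varepsilon^2}$. This proves (i).

*Proof of statement (ii).* Let $k$ be the minimum in the statement. Give every agent the input $\delta B_t$ in instance $t\le k$.

Only finitely many input sequences with values in $\{0,\delta\}$ are involved, so the kernels of each agent have densities with respect to their average. Given $B$, the density of the messages up to any round is a product $\prod_ip_i$. The *factor* $p_i$ is the product of the densities of the messages of agent $i$.

Conversely, consider a nonnegative function of the history of agent $i$ that starts at $1$, and whose integral over the next message equals its current value. Taking ratios of successive values shows that it is the factor of a strategy. These two normalizations are preserved by affine combinations.

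Define a *decoy* strategy as follows. In instance $t$, the agent draws a fresh fair bit $\beta$ and follows the algorithm as though its inputs were $\delta B_1,\dots,\delta B_{t-1},\delta\beta$. Let $\tilde p_i$ be its factor, and let $R_i=p_i/\tilde p_i$. From the first instance that begins with $R_i>1+\alpha/2$, the decoy *retires*. It then follows the algorithm with the true inputs, so $R_i$ stays constant.

Before retirement, $R_i$ is multiplied during instance $t$ by $2p^{(B_t)}/(p^{(0)}+p^{(1)})$. Here $p^{(\beta)}$ is the product of the densities of the messages that the agent has sent so far in this instance, computed under the current input $\delta\beta$.

Earlier messages do not depend on $\theta_{i,t}$. Hence $p^{(0)}/p^{(1)}$ is the likelihood ratio between two adjacent fault-free executions, and it lies in $[e^{-\varepsilon},e^\varepsilon]$ almost surely. This remains true almost surely when decoys are present. Indeed, in each instance their law is a mixture of fault-free conditional laws, and privacy makes these laws equivalent.

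The multiplier therefore lies in $[1-\varepsilon/2,\,1+\varepsilon/2]$. At all times,
$$R_i\le(1+\alpha/2)^2\le\frac1{1-\alpha}.$$
It follows that $q_i=(\tilde p_i-(1-\alpha)p_i)/\alpha$ is nonnegative, and so it is the factor of a strategy.

Now make each agent faulty independently with probability $\alpha$, and let a faulty agent $i$ play $q_i$. The messages have density
$$\prod_i\big((1-\alpha)p_i+\alpha q_i\big)=\prod_i\tilde p_i,$$
exactly as if every agent were a decoy.

Under this law, the values of $R_i$ at the ends of the instances form a martingale that starts at $1$ and has increments of size at most $\varepsilon$. If $k>1$, Azuma's inequality shows that agent $i$ has retired by the start of instance $k$ with probability at most
$$\exp\Big(-\frac{\alpha^2}{8(k-1)\varepsilon^2}\Big)\le\frac1{4n}.$$

So, for each $t\le k$, with probability at least $3/4$ nobody has retired at the start of instance $t$. Given this event, the messages up to the end of instance $t$ are independent of $B_t$. The decision of agent 1 is therefore at distance at least $\delta/2$ from $\delta B_t$ with probability at least $3/8$.

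By Markov's inequality, more than $f$ agents are faulty with probability at most $1/8$. Agent 1 is faulty with probability $\alpha\le1/24$. Discarding these two events leaves an expected number of at least $(3/8-1/6)k\ge k/5$ inaccurate decisions. Some fixed $\mathcal F\in\mathcal H$ and some fixed $B$ attain this value. ∎

**Corollary 1.** *Let $\mathcal G$ be $f$-admissible, and let $D_T^*$ be the infimum of $D_T$ over $b$-private algorithms.*

*(i) The optimal long-run error satisfies*
$$c\,\frac{b^2}\sigma\le\liminf_{T\to\infty}\frac{D_T^*}T\le\limsup_{T\to\infty}\frac{D_T^*}T\le C\,\frac{b^2}\sigma.$$

*(ii) If $\mathcal G$ is undirected, then for all $T\ge1$,*
$$c\,b^2\Big(\frac Tn+\frac{f^2}{n^2}\Big)\le D_T^*\le C\,b^2\Big(\frac Tn+\frac{f^2}{n^2}\ln^2\frac nf\Big).$$

*(iii) Any $b$-private algorithm that restarts the same procedure in each instance, without memory, has $D_T\ge c\,Tb^2f^2/n^2$.*

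*Proof.* For every $\delta$ we have $D_T\ge\delta^2N_T/4$.

Theorem 3(i) with $\delta=b/\sqrt\sigma$ gives $D_T\ge cb^2T/\sigma$. Theorem 3(ii) with $\delta=\alpha b$ gives $D_T\ge D_1\ge cb^2f^2/n^2$. Against a restarted procedure, the same faulty set can repeat its single-instance attack, which proves (iii).

The upper bounds follow from Theorem 2(i), Proposition 2 and Lemma 1. ∎

## 6 A polynomial-time algorithm

DP-WFH stores one weight for each fault set. On undirected networks, one weight for each agent is enough to obtain a bound independent of the horizon.

Assume that $\mathcal G$ is undirected and $f$-admissible, and that the inputs lie in a known interval of length at most $2^{\ell-1}\delta$, with $\ell\ge1$ an integer. Let $\varepsilon\le1$, $\tau=\varepsilon/(3\ell)$ and $\rho=\tau/1000$.

**Algorithm 2.** Each instance bisects the interval by $\ell$ successive votes, and decides on the midpoint of the last interval. Votes are numbered $j=1,2,\dots$ across all instances.

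1. *Transmit phase.* Agent $i$ sets $\beta_{i,j}=1$ if its input is at least the current midpoint, and $\beta_{i,j}=-1$ otherwise. It broadcasts a random sign $y_{i,j}$ with mean $\tau\beta_{i,j}$.

2. *Update phase.* Let $\mathcal K_j$ be the polytope of vectors $v\in[0,1]^n$ for which there are numbers $u_{i,k}$, with $|u_{i,k}|\le v_i$, such that
$$\Big|\sum_iy_{i,k'}\,(v_iy_{i,k}-\tau u_{i,k})\Big|\le\rho^2n\qquad\text{for all }1\le k'<k\le j.\tag{9}$$
Let $v^j$ minimize $\Phi(v)=\sum_i(v_i\ln v_i-v_i+1)$ over $\mathcal K_j$.

3. *Decision phase.* Compute, by a common deterministic method, a vector $\tilde v^j$ with $\|\tilde v^j-v^j\|_1\le1$. Keep the upper half of the interval if $\langle\tilde v^j,y_j\rangle\ge0$, and the lower half otherwise.

Broadcast is implemented by majority over $2f+1$ disjoint paths (Dolev, 1982), followed by polynomial-time Byzantine agreement for $n>3f$ (Garay and Moses, 1998). All non-faulty agents obtain the same $y_j\in\{\pm1\}^n$, and its non-faulty coordinates are correct. The program has polynomial size and a strongly convex objective, so the ellipsoid method finds $\tilde v^j$ in polynomial time.

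Choosing weights by a convex program is a standard idea in robust statistics (Diakonikolas et al., 2016). Constraint (9) is designed for the present setting: it lets the honest bits be arbitrary, and only asks that the fresh noise be nearly uncorrelated with earlier reports.

**Theorem 4.** *Under the assumptions of this section, Algorithm 2 is $\varepsilon$-private at adjacency $\delta$, and all non-faulty agents reach the same decisions. It solves $T$ instances in time polynomial in $n$, $\ell$, $T$ and the bit length of $\varepsilon$. Moreover, with probability at least $1-2(\ell T)^2e^{-c(\varepsilon/\ell)^4n}$,*

$$\big|\{t\le T:\ d_t\ge\delta/2\}\big|\le C\,\frac{\ell^2}{\varepsilon^2}\ln^2\frac{2\ell}\varepsilon.$$

*Proof.* Agreement and running time were discussed above. Each input affects $\ell$ random signs, each with likelihood ratio at most $(1+\tau)/(1-\tau)\le e^{\varepsilon/\ell}$. This gives privacy.

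Call a vote *wrong* if all non-faulty bits are equal and the outcome is the opposite one. If no vote of an instance is wrong, the current interval always meets $I_t$, so $d_t\le\delta/4$. It therefore suffices to count wrong votes.

Let $e_{i,j}=y_{i,j}-\tau\beta_{i,j}$ and $y_{i,0}=1$. Apply Hoeffding's inequality conditionally on the past. With probability at least $1-2(\ell T)^2e^{-\rho^4n/2}$,

$$\Big|\sum_{i\in\mathcal R}y_{i,k'}\,e_{i,k}\Big|\le\rho^2n\qquad\text{for all }0\le k'<k\le\ell T.\tag{10}$$

Assume (10) from now on. We may also assume $\tau n\ge60$, since otherwise the probability bound is vacuous. Taking $u_{i,k}=\beta_{i,k}$ on $\mathcal R$ and $u_{i,k}=0$ on $\mathcal F$ shows that $\mathbf 1_{\mathcal R}\in\mathcal K_j$.

*Step 1: the weights.* Optimality of $v^j$ gives
$$\langle\ln v^j,\ v-v^j\rangle\ge0\qquad\text{for all }v\in\mathcal K_j.$$
A coordinate of $v^j$ can vanish only if it vanishes on all of $\mathcal K_j$, and such coordinates are omitted.

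Take $v=\mathbf 1_{\mathcal R}$. Then
$$\sum_{\mathcal R}(1-v_i^j)^2\le\sum_{\mathcal R}(1-v^j_i)\ln\frac1{v^j_i}\le\sum_{\mathcal F}v^j_i\ln\frac1{v^j_i}\le\frac{|\mathcal F|}e.$$
By the Cauchy–Schwarz inequality and $|\mathcal F|\le|\mathcal R|/2$,

$$\sum_{\mathcal R}v_i^j-\sum_{\mathcal F}v_i^j\ge\Big(\frac12-\frac1{\sqrt{2e}}\Big)|\mathcal R|\ge\frac n{22}.\tag{11}$$

Next take $v=v^{j'}$ with $j'\ge j$, which is allowed because $\mathcal K_{j'}\subseteq\mathcal K_j$. This gives the projection inequality of Csiszár (1975). Combining it with $x\ln(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$, we obtain

$$\sum_i\Big(\sqrt{v_i^{j'}}-\sqrt{v_i^j}\Big)^2\le\Phi(v^{j'})-\Phi(v^j).\tag{12}$$

In particular, $\Phi(v^j)$ is nondecreasing. It lies between $0$ and $\Phi(\mathbf 1_{\mathcal R})\le n/3$.

*Step 2: sums of reports.* Let $v\in\mathcal K_j$, and write $\mu=\sum_iv_i$ and $\|x\|_v^2=\sum_iv_ix_i^2$. Let $Z_k$ be any signed sum of $k$ of the vectors $y_1,\dots,y_j$. We claim that

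$$\|Z_k\|_v\le k\tau\sqrt\mu+\sqrt{n(k+k^2\rho^2)}.\tag{13}$$

Add the vectors in chronological order. By (9),
$$\|Z_{k+1}\|_v^2\le\|Z_k\|_v^2+2\tau\sum_iv_i|Z_{k,i}|+2k\rho^2n+n\le\big(\|Z_k\|_v+\tau\sqrt\mu\big)^2+(2k\rho^2+1)n.$$
The claim follows by induction on $k$.

*Step 3: wrong votes are corrected in hindsight.* Let $K$ be the least power of two with $K\ge\rho^{-2}$ and $\log_2K\le\tau\sqrt K$. Then $K\le C\tau^{-2}\ln^2(2/\tau)$.

Take $K$ wrong votes $j_1<\dots<j_K$. Let $x_k$ be $y_{j_k}$ multiplied by the common non-faulty bit, and let $v^{(k)}=v^{j_k}$. Since these votes are wrong,

$$\langle v^{(k)},x_k\rangle\le1\le\tau n/60.\tag{14}$$

Put $\bar x=\frac1K\sum_kx_k$ and $v=v^{(K)}$. By (13), $\|\bar x\|_v\le\tau\sqrt\mu+2\rho\sqrt n$, and hence
$$\|\bar x\|_v^2\le\tau^2\mu+8\tau\rho n.$$

Restricted to $\mathcal R$, the vectors $x_k-\tau\mathbf 1$ have squared norm at most $4n$. By (10), their pairwise inner products are at most $2\rho^2n$. It follows that
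$$\sum_{\mathcal R}(\bar x_i-\tau)^2\le\frac{4n}K+2\rho^2n,\qquad\text{and so}\qquad\sum_{\mathcal R}|\bar x_i-\tau|\le4\rho n.$$

We have $(\bar x_i+\tau)^2\ge4\tau^2+4\tau(\bar x_i-\tau)$ on $\mathcal R$, and $(\bar x_i+\tau)^2\ge0$ on $\mathcal F$. Therefore

$$\|\bar x\|_v^2+2\tau\langle v,\bar x\rangle+\tau^2\mu=\sum_iv_i(\bar x_i+\tau)^2\ge4\tau^2\sum_{\mathcal R}v_i-16\tau\rho n.$$

Together with (11), this yields

$$\langle v^{(K)},\bar x\rangle\ge\frac{\tau n}{22}-12\rho n\ge\frac{\tau n}{30}.\tag{15}$$

*Step 4: the weights must have moved.* By (14) and (15),
$$Q:=\sum_{k=1}^K\langle v^{(K)}-v^{(k)},x_k\rangle\ge\frac{K\tau n}{60}.$$

We bound $Q$ from above by a Rademacher–Menshov decomposition. A related recursion is used by Kane et al. (2024). Here it runs over $K$ votes only, which is why no factor $\ln T$ appears.

Telescoping shows that $Q$ is a sum of terms $\langle v''-v',Z\rangle$, one for each dyadic block of $\{1,\dots,K\}$ of length $2p\ge2$. Here $Z$ is the sum of the $x_k$ over the left half of the block, $v'$ is the weight vector at the end of that half, and $v''$ is the one at the end of the block.

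Both $v'$ and $v''$ satisfy (13) for $Z$. By the Cauchy–Schwarz inequality and (12),

$$|\langle v''-v',Z\rangle|\le\sqrt{\Phi(v'')-\Phi(v')}\,\big(\|Z\|_{v'}+\|Z\|_{v''}\big)\le2\sqrt{n\big(\Phi(v'')-\Phi(v')\big)}\,\big(2p\tau+\sqrt p\big).$$

For fixed $p$ there are $K/(2p)$ blocks, and their increments of $\Phi$ add up to at most $\Delta=\Phi(v^{(K)})-\Phi(v^{(1)})$. Their total contribution is therefore at most $\sqrt{2n\Delta K}\,(2\tau\sqrt p+1)$. Summing over $p=1,2,4,\dots,K/2$ gives

$$Q\le\sqrt{2n\Delta K}\,\big(5\tau\sqrt K+\log_2K\big)\le9K\tau\sqrt{n\Delta}.$$

Comparing the two bounds on $Q$, we get $\Delta\ge n/540^2$. Thus every group of $K$ consecutive wrong votes raises $\Phi$ by at least $n/540^2$. Since $\Phi\le n/3$, there are fewer than $10^5K$ wrong votes. ∎

## 7 Examples

Fiore and Russo (2019) use a circulant digraph in which each agent sends to the next eight, with $n=25$ and $f=1$. For any $n\ge9$, silencing two agents of such a graph gives $S(X)=\mathcal V\setminus X$. Hence $\sigma=n-2$ and $\nu=1/(n-1)$, and DP-WFH keeps only $n+1$ weights. By Theorem 2(i), its long-run mean-square error is at most $(2+O(n^{-1/2}))\,b^2/n$. To first order, this is the variance of private averaging without faults.

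The second example shows that $\sigma$ cannot be replaced by $n-2f$. Take a clique of $k\ge4f+1$ agents that send to everybody, and a much larger clique in which only $2f$ agents send to the members of the first.

This digraph is $(2f+1)$-robust. Indeed, of any two disjoint sets, one misses at least $2f+1$ agents of the small clique. It also stays strongly connected after any $2f-1$ agents are removed. If the faulty agents were known, the others could therefore average all non-faulty reports.

However, silencing the $2f$ senders leaves the small clique as the source set, so $\sigma=k$. By Corollary 1, the optimal long-run error is of order $b^2/k$, however large $n$ is.

## 8 Conclusions

We determined, up to universal constants, the long-run accuracy of $b$-private resilient consensus on every $f$-admissible digraph with a fixed faulty set. It equals the variance of a noisy average over the smallest source set. On undirected networks, the additional error that faulty agents obtain by hiding in the noise is unavoidable in one instance, but its total is bounded independently of the horizon. This requires no statistical model of the inputs, and no agent ever has to be declared faulty.

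We did not optimize the constants, and the following questions remain open:

1. the exact order of the transient term on general digraphs, and the removal of the logarithmic gaps on undirected ones;
2. a polynomial-time algorithm with the guarantees of Theorem 2;
3. extensions to asynchronous networks and to vector inputs.
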